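# The Bandwidth of Reconstructing Reed–Solomon Codes from Distributed Noisy Reads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequence reconstruction, a decoder recovers a codeword from $K$ noisy reads. We ask how much the decoder must download when the reads are held by $K$ separate agents who know the code. Each read is the output of a $q$-ary symmetric channel with substitution probability $p$, and the blocklength $n\le q$ tends to infinity. For fixed $p$, $K$ and rate $1-p<R<1-p^K$, we determine the exact region of message lengths that allow reconstruction without feedback. The region is the same for every Reed–Solomon (RS) code, and indeed for every MDS code. Outside it, the probability of success is exponentially small. In particular, the total download must exceed the length of a whole read, however many agents there are. We attain the region in polynomial time for RS codes over prime fields of polynomial size when $R>1-p^{K-1}$, and for RS codes evaluated on a small prime subfield. For the latter codes, $n$ bits of feedback per agent reduce the download to nearly $Rn$ symbols, whereas $o(n)$ bits give no gain.

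## I. Introduction

Levenshtein's *sequence reconstruction problem* [1] concerns the recovery of a codeword from several corrupted copies, called *reads*. Its usual measures of cost are the number of reads and the running time of the decoder. The decoder is assumed to have all the reads at hand.

In a sensor network, one of the motivating applications, each read arrives at a different place and has to be forwarded. A receiver that can decode its own read simply forwards a piece of the message. However, several reads are needed exactly when no receiver can do this. The receivers must then compress their reads without knowing which symbols are wrong. We study this problem for the following codes.

**Definition 1.** For distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$, the $[n,k]_q$ *RS code* consists of the words $(f(\alpha_1),\dots,f(\alpha_n))$ with $f\in\mathbb F_q[x]$ of degree less than $k$. A linear $[n,k]_q$ code is *MDS* if its projection onto any $k$ coordinates is a bijection. RS codes are MDS.

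Our question is how many symbols each receiver must send so that a central decoder can reconstruct the codeword.

### A. Prior Work

Singhvi, Kiah and Yaakobi [2] studied RS codes over the $K$-draw $q$-ary discrete memoryless symmetric (DMS) channel, whose capacity tends to $1-p^K$ as $q$ grows. They showed that majority voting succeeds below the rate
$$R_{\rm maj}(K):=1-p^K-K(1-p)p^{K-1},$$
and that soft decoding reaches higher rates. An adversarial model was treated in [3]. Later, RS codes over prime fields were shown to be efficiently list decodable and list recoverable up to capacity [4], [5]. Over prime fields, this gives reconstruction at every rate below $1-p^K$ (see Lemma 2). In all these works the decoder sees its inputs in full.

Receivers with rate-limited links were studied by Sanderovich, Shamai, Steinberg and Kramer [6]. Aguerri, Zaidi, Caire and Shamai [7], building on Courtade and Weissman [8], proved that compress-and-forward is optimal when the codebook is random and *hidden* from the receivers. Wu and Xie [9] showed that knowing a random codebook of rate above capacity does not help one receiver to compress its observation losslessly. These converses do not cover a fixed algebraic code that the receivers are free to exploit. For that setting, we know of no earlier bound that improves on the cut-set bound in our regime.

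### B. Our Contributions

We determine the bandwidth region of every MDS code. The scheme that attains it is compress-and-forward [6], analysed here for a fixed code. Our main contribution is the matching converse, which holds for arbitrary agents with full knowledge of the code.

**Informal Theorem** (Theorem 3 and Corollary 1). *Fix $p$, $K$ and $1-p<R<1-p^K$, and define $\tau$ by $\mathbb E\min\{1,\tau\cdot\mathrm{Bin}(K,1-p)\}=R$. For every MDS code of rate $R$ and length $n\le q$, the least total download without feedback is*
$$(R+pK\tau+o(1))\,n\quad\text{symbols.}$$
*If the download is smaller by a constant factor, the probability of success is $2^{-\Omega(n)}$.*

For $R<1-p$ the answer is $(R+o(1))n$. Thus the download jumps from $(1-p)n$ to $n$ as the rate crosses the capacity of a single read. We also prove the following.

- **Polynomial time** (Theorem 4). The region is attained efficiently by every RS code over a prime field of polynomial size if all $K$ reads are needed, that is, if $R>1-p^{K-1}$. For RS codes evaluated on a prime subfield of polynomial size, with large extension degree, this extra condition on $R$ is not required.
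- **Feedback** (Theorem 5 and Corollary 2). RS codes evaluated on a small subfield approach the cut-set bound with $n$ bits of feedback per agent. No MDS code gains from $o(n)$ bits.
- **Linear agents** (Theorem 6). Surplus reads can lower the optimal download, but $\mathbb F_q$-linear agents cannot obtain this gain.

Table I gives an example.

*Table I. Total download divided by $n$, for $p=1/2$ and $R=0.7$.*

| | $K=2$ | $K=3$ | $K=4$ | $K\to\infty$ |
|---|---|---|---|---|
| Optimum for every MDS code | 1.6 | 1.5 | 1.475 | 1.4 |
| Lower bound for linear agents | 1.6 | 1.6 | 1.6 | 1.6 |
| Cut-set bound | 0.7 | 0.7 | 0.7 | 0.7 |

### C. Related Work

Downloading parts of symbols is also central to the repair of RS codes [10] and to fractional decoding [11]. There, each party holds one coordinate of a single word. Erasure networks meet the cut-set bound [12], and our feedback scheme is a reduction to that case. It locates errors from a few rows of an interleaved code, an idea familiar from [13].

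The converse combines a pointwise version of Han's inequality [14] with the change-of-measure method of [15]. The scheme for prime fields uses Wyner's syndrome coding [16] and a reduction from joint to successive decoding of the kind found in [7], [8].

### D. List Recovery up to Capacity

The following result builds on the hidden-derivative method of [4]. We use it only for the claims about running time.

**Theorem 1** ([5]). *Fix $\gamma>0$ and $K$, and let $n$ be sufficiently large. Consider an $[n,k]_q$ RS code with $q$ prime, and sets $L_1,\dots,L_n\subseteq\mathbb F_q$ of size at most $K$. All codewords $x$ with $x_j\in L_j$ for at least $k+\gamma n$ indices $j$ can be found in time polynomial in $q$.*

## II. Distributed Reconstruction over the $K$-Draw Symmetric Channel

Throughout, $K\ge2$, $p\in(0,1)$ and $R\in(0,1-p^K)$ are fixed, $k=\lceil Rn\rceil$, $q\ge n$, and $n\to\infty$. Asymptotic estimates are uniform in $q$ and in the code. Logarithms are to base $q$ unless indicated. For $v\in\mathbb R^K$ and $J\subseteq[K]$ we write $v(J)=\sum_{i\in J}v_i$, and $v+\epsilon$ denotes $v$ with $\epsilon$ added to every coordinate.

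A codeword $X$ is drawn uniformly from an $[n,k]_q$ MDS code $\mathcal C$. Agent $i\in[K]$ receives the read $Y_i$. Independently for all $i$ and $j$, the symbol $Y_{ij}$ equals $X_j$ with probability $1-p$, and is otherwise uniform on the other $q-1$ symbols. As in [2], this channel is denoted by $\mathsf{DMS}_{q,K}(p)$.

**Definition 2.** A *scheme with bandwidth* $\beta\in\mathbb R_{\ge0}^K$ consists of maps $f_1,\dots,f_K$ on $\mathbb F_q^n$, where $f_i$ takes at most $q^{\beta_in}$ values, and a decoder that computes an estimate $\widehat X$ from the messages $M_i=f_i(Y_i)$. It *succeeds* if $\widehat X=X$. In a scheme *with feedback*, the decoder may also send messages to the agents, and $q^{\beta_in}$ bounds the number of possible values of everything that agent $i$ sends.

Schemes have no feedback unless we say so. They may use shared randomness, which in lower bounds we fix to its best value.

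A *$\sigma$-random* set contains each element independently with probability $\sigma$. Let $B$ be a $(1-p)$-random subset of $[K]$, and put $\rho=1-pq/(q-1)$. For large $n$ we have $0<\rho<1-p$, and the channel has the following equivalent description. Draw independent $\rho$-random sets $S_1,\dots,S_K\subseteq[n]$. The read $Y_i$ copies $X$ on $S_i$ and has independent uniform symbols elsewhere.

A *pattern* is a $K$-tuple of subsets of $[n]$. Its $j$-th *column* $A_j$ is the set of $i$ whose subset contains $j$. A pattern is *$\delta$-typical* if, for every $A\subseteq[K]$, the fraction of columns equal to $A$ is within $\delta$ of $\Pr[B=A]$. The *true pattern* is given by $I_i=\{j:Y_{ij}=X_j\}$. By Hoeffding's inequality, for fixed $\delta>0$ both $(I_i)$ and $(S_i)$ are $\delta$-typical with probability $1-2^{-\Omega(n)}$.

Our benchmark is the usual cut-set region
$$\mathcal R_{\rm cut}(R)=\{\beta\in\mathbb R^K_{\ge0}:\ \beta(J)+1-p^{K-|J|}\ge R\ \text{ for all }J\subseteq[K]\}.$$
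Its least total bandwidth is $R$. This is attained at $\beta_i=R/K$, since $1-p^d\ge\frac dK(1-p^K)$ for $0\le d\le K$. The proofs for this section are in the Appendix.

**Theorem 2.** *If $\beta\notin\mathcal R_{\rm cut}(R)$, then every scheme with bandwidth $\beta$, with or without feedback, succeeds with probability $o(1)$.*

We now define the region of our main theorem. For $t\in[0,1]^K$ and $J\subseteq[K]$, let
$$\psi_t(J)=\mathbb E\min\{1,\,t(B\cap J)\},\qquad \Phi_{\beta,t}(J)=\beta(J)-p\,t(J)+\psi_t(J^c).$$
Let $\mathcal R(R)$ be the set of $\beta\in\mathbb R^K_{\ge0}$ for which some $t\in[0,1]^K$ satisfies
$$\Phi_{\beta,t}(J)\ge R\quad\text{for all }J\subseteq[K].\tag{1}$$
One may think of agent $i$ as keeping a fraction $t_i$ of every symbol, so that it spends bandwidth $pt_i$ on noise. The function $\psi_t(J)$ is concave and nondecreasing in $t$, and submodular in $J$.

**Lemma 1.** *If $\beta\in\mathcal R(R)$ and $\epsilon>0$, then $\beta+\epsilon\in\mathcal R(R')$ for some $R'\in(R,1-p^K)$.*

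**Lemma 2.** *Fix $\gamma>0$, and let $W_1,\dots,W_n\subseteq[K]$ satisfy $\sum_j(1-p^{|W_j|})\ge(R+2\gamma)n$. Suppose the reads come from $\mathsf{DMS}_{q,K}(p')$ with $p'\le p$. With probability $1-o(1)$, the word $X$ is the only codeword $x$ that has $x_j\in\{Y_{ij}:i\in W_j\}$ for at least $k+\gamma n$ indices $j$.*

If $R<1-p$, then Lemma 2 with $W_j=\{i\}$ shows that every agent can decode. The agents can then send disjoint parts of the message, which attains the cut-set region. The case of interest is therefore $R>1-p$.

## III. The Bandwidth Region of MDS Codes over the $\mathsf{DMS}_{q,K}(p)$ Channel

We first present the scheme. A random map into a set of size $N$ is *universal* if any two distinct inputs collide with probability at most $1/N$. Uniformly random maps and uniformly random linear maps are universal. Let $h_{ij}:\mathbb F_q\to[Q_i]$ and $g_i:[Q_i]^n\to[N_i]$ be independent universal maps, where $Q_i\le q$.

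> **Algorithm 1: Agent $i$**
>
> *Input:* the read $Y_i$.
> 1. Set $Z_i=(h_{i1}(Y_{i1}),\dots,h_{in}(Y_{in}))$.
> 2. Send $M_i=g_i(Z_i)$.

A codeword $x'$ *fits along* a pattern $(I_i')$ if, for every $i$, there is $z_i\in[Q_i]^n$ with $g_i(z_i)=M_i$ and $z_{ij}=h_{ij}(x'_j)$ for all $j\in I'_i$. Note that $X$ fits along the true pattern.

> **Algorithm 2: Decoder**
>
> *Input:* the messages $M_1,\dots,M_K$ and a parameter $\delta$.
> 1. Find the codewords that fit along some $\delta$-typical pattern.
> 2. If there is exactly one, return it. Otherwise return FAILURE.

**Lemma 3.** *For every $\gamma>0$ there is $\delta>0$ with the following property. Suppose that $t_i=\log Q_i$ and $\beta_i=(\log N_i)/n$ satisfy $\Phi_{\beta,t}(J)\ge R+\gamma$ for all $J$. Then, with probability $1-o(1)$, no codeword other than $X$ fits along a $\delta$-typical pattern.*

*Proof.* Fix $X=x$, a typical pattern $(I'_i)$ with columns $A_j$, and $J\subseteq[K]$. We bound the probability that some $x'\ne x$ fits along this pattern with $\{i:z_i\ne Z_i\}=J$.

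For $i\in J$, the word $x'$ leaves $Q_i^{n-|I_i'|}$ candidates for $z_i$. Given the reads and the maps $h_{ij}$, the probability that a candidate other than $Z_i$ is mapped to $M_i$ is at most $Q_i^{n-|I'_i|}/N_i$. These events are conditionally independent over $i$.

For $i\notin J$ and $j\in I'_i$, we need $h_{ij}(x'_j)=h_{ij}(Y_{ij})$. If $x'_j\ne x_j$, this has probability at most $\frac1{q-1}+\frac1{Q_i}\le3q^{-t_i}$, independently over $(i,j)$.

By the MDS property, at most $q^{k-|F|}$ codewords $x'\neq x$ agree with $x$ exactly on a given set $F$. Moreover,
$$|F|+\sum_{j\notin F}t(A_j\setminus J)\ \ge\ \sum_{j=1}^n\min\{1,t(A_j\setminus J)\}.$$
Summing over $F$ and $x'$ bounds the probability by $2^n3^{Kn}q^{u}$, where
$$u=k-\sum_j\min\{1,t(A_j\setminus J)\}+\sum_{i\in J}\bigl(t_i(n-|I'_i|)-\beta_in\bigr)\le(-\gamma+O(\delta))n+1.$$
There are $2^{O(n)}$ choices of the pattern and of $J$. For small $\delta$, the total is $2^{O(n)}q^{-\gamma n/2}=o(1)$. ∎

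We turn to the converse. The idea is that a read is almost independent of the sets $S_1,\dots,S_K$, so an agent cannot direct its message at the useful symbols. We first study a single message on a uniform input.

Let $f$ be a map on $\mathbb F_q^n$ with at most $N$ values, and let $U$ be uniform on $\mathbb F_q^n$. For $y\in\mathbb F_q^n$ and $S\subseteq[n]$, define
$$w(a\mid y_S)=\Pr[f(U)=a\mid U_S=y_S],\qquad \ell(y,S)=-\log w(f(y)\mid y_S).$$
For $T\subseteq S$ we have $w(a\mid y_T)\ge q^{-|S\setminus T|}w(a\mid y_S)$. Hence
$$\ell(y,T)\le\ell(y,S)+|S\setminus T|,\qquad 0\le\ell(y,S)\le n-|S|.\tag{2}$$
Put $\theta=n\log 8$, so that $q^\theta=8^n$ and $\theta=o(n)$. Call $y$ *regular* for $f$ if

- (a) $\ell(y,\emptyset)\le\log N+\theta$;
- (b) $\ell(y,S)\le\ell(y,T)+\theta$ for all $T\subseteq S$;
- (c) $\ell(y,S\cup T)+\ell(y,S\cap T)\le\ell(y,S)+\ell(y,T)+\theta$ for all $S,T$.

**Lemma 4.** *The word $U$ is regular with probability at least $1-3\cdot2^{-n}$.*

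*Proof.* Let $M=f(U)$. The three conditions state that the variables
$$\frac1{N\,w(M\mid U_\emptyset)},\qquad\frac{w(M\mid U_T)}{w(M\mid U_S)},\qquad\frac{w(M\mid U_S)\,w(M\mid U_T)}{w(M\mid U_{S\cup T})\,w(M\mid U_{S\cap T})}$$
are at most $8^n$. We claim that each has mean at most $1$. This is immediate for the first, and follows for the second by conditioning on $U_S$.

Given $U_{S\cup T}$, the third has mean at most
$$\sum_a \frac{w(a\mid U_S)\,w(a\mid U_T)}{w(a\mid U_{S\cap T})},$$
where the sum is over those $a$ with nonzero denominator. Given $U_{S\cap T}$, the two factors in each numerator are independent, and both have mean $w(a\mid U_{S\cap T})$. So the sum has mean $1$, which proves the claim.

The lemma follows from Markov's inequality and a union bound over at most $3\cdot4^n$ conditions. ∎

Let $\Lambda_y(\sigma)=\mathbb E\,\ell(y,S)$, where $S$ is a $\sigma$-random subset of $[n]$.

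**Lemma 5.** *Let $y$ be regular.*

1. *If $S$ is $\sigma$-random, then $\Pr\bigl[|\ell(y,S)-\Lambda_y(\sigma)|>\delta n+\theta\bigr]\le2e^{-2\delta^2n}$.*
2. *If $0\le\sigma\le\rho$, then $(1-\rho)\bigl(\Lambda_y(\sigma)-\Lambda_y(\rho)\bigr)\le(\rho-\sigma)\Lambda_y(\rho)+\theta$.*

*Proof.* We drop $y$ from the notation. By (b) and (2), for all $S$ and $T$,
$$\ell(S)\le\ell(S\cap T)+\theta\le\ell(T)+|S\triangle T|+\theta.$$
Thus $\tilde\ell(S)=\min_T(\ell(T)+|S\triangle T|)$ lies in $[\ell(S)-\theta,\ell(S)]$. It changes by at most $1$ when one element is added to $S$ or removed from it. McDiarmid's inequality [17], applied to $\tilde\ell$, gives the first part.

For the second part, give each $j$ an independent uniform label in $[0,1]$. For $0\le x-h\le x+h\le1$, let $S$ consist of the indices with label in $[0,x]$. Let $T$ consist of those with label in $[0,x-h]\cup(x,x+h]$. Taking expectations in (c) gives
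$$\Lambda(x-h)+\Lambda(x+h)\le2\Lambda(x)+\theta.\tag{3}$$

We finish with a standard argument on approximate concavity [18]. The continuous function $g(x)=\Lambda(x)-\frac{1-x}{1-\sigma}\Lambda(\sigma)$ on $[\sigma,1]$ vanishes at both endpoints and also satisfies (3). Let $x$ minimize $g$, and let $h$ be its distance to the nearer endpoint. One of $g(x\pm h)$ is zero and the other is at least $g(x)$. Hence $g(x)\le2g(x)+\theta$, and so $g(\rho)\ge g(x)\ge-\theta$. Multiplying by $1-\sigma$ and rearranging proves the claim. ∎

Write $w_i$ and $\ell_i$ for the functions associated with the map $f_i$ of a scheme. The next lemma says that the messages, together with any set $G$ of revealed symbols, must account for the whole codeword.

**Lemma 6.** *Condition on $S_1,\dots,S_K$, and fix $G\subseteq[n]$ and $T_i\subseteq S_i\cap G$. The probability that the scheme succeeds and*
$$|G|+\sum_{i=1}^K\bigl(\ell_i(Y_i,T_i)-\ell_i(Y_i,S_i)\bigr)\le k-\theta\tag{4}$$
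*is at most $8^{-n}$.*

*Proof.* Given $X=x$, the messages are independent with laws $w_i(\cdot\mid x_{S_i})$. Since $Y_i$ and $X$ agree on $S_i$, inequality (4) says that
$$\prod_iw_i(M_i\mid X_{S_i})\le q^{k-\theta-|G|}\prod_iw_i(M_i\mid X_{T_i}).$$
Let $\hat x(a)$ be the output of the decoder on $a=(a_1,\dots,a_K)$. Each codeword has probability $q^{-k}$, so the probability in question is at most
$$q^{-\theta-|G|}\sum_a\prod_iw_i\bigl(a_i\mid\hat x(a)_{T_i}\bigr)\le q^{-\theta-|G|}\sum_{z\in\mathbb F_q^G}\sum_a\prod_iw_i(a_i\mid z_{T_i})=q^{-\theta}.\qquad∎$$

Combining these lemmas yields the main result.

**Theorem 3.** *Let $1-p<R<1-p^K$, and let $\mathcal C$ be any $[n,k]_q$ MDS code with $q\ge n$.*

1. *If $\beta\in\mathcal R(R)$ and $\epsilon>0$, then some scheme with bandwidth $\beta+\epsilon$ succeeds with probability $1-o(1)$.*
2. *If $\beta\notin\mathcal R(R)$, then there is $c=c(p,K,R,\beta)>0$ such that, for large $n$, every scheme with bandwidth $\beta$ succeeds with probability at most $2^{-cn}$.*

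*Proof.* For the first part, Lemma 1 gives $t$ and $\gamma>0$ with $\Phi_{\beta+\epsilon,t}(J)\ge R+2\gamma$ for all $J$. Take $Q_i=\lceil q^{t_i}\rceil$ and $N_i=\lfloor q^{(\beta_i+\epsilon)n}\rfloor$. Rounding changes $\Phi$ by $o(1)$, so Lemma 3 applies and Algorithm 2 returns $X$ with probability $1-o(1)$.

For the second part, compactness gives $\gamma>0$ such that
$$\text{for every }t\in[0,1]^K\text{ there is }J\text{ with }\Phi_{\beta,t}(J)\le R-\gamma.\tag{5}$$
Fix a small $\delta>0$. Let $\mathbf S=(S_1,\dots,S_K)$ have columns $A_j$. For a family $\mathcal G$ of subsets of $[K]$, put $G_{\mathcal G}=\{j:A_j\in\mathcal G\}$. The set $S_i\cap G_{\mathcal G}$ is $\sigma_{i,\mathcal G}$-random, where
$$\sigma_{i,\mathcal G}=\Pr[i\in A_1,\ A_1\in\mathcal G]\le\rho.$$

We now use the MDS property. Conditioned on any value of $\mathbf S$ with $|S_i|\le k$, the read $Y_i$ is uniform on $\mathbb F_q^n$. Since $\rho<1-p<R$, the event $|S_i|>k$ has probability $2^{-\Omega(n)}$. Hence, for each $i$, the pair $(Y_i,\mathbf S)$ is within total variation distance $2^{-\Omega(n)}$ of $(U,\mathbf S)$, where $U$ is uniform and independent of $\mathbf S$.

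Write $\Lambda_i$ for the function $\Lambda_{Y_i}$ associated with $f_i$. The number of choices of $i$, $J$ and $\mathcal G$ is constant. By Lemmas 4–6, the following statements hold together with probability $1-2^{-\Omega(n)}$.

- (i) The pattern $\mathbf S$ is $\delta$-typical, and each $Y_i$ is regular for $f_i$.
- (ii) For all $i$ and $\mathcal G$, the value $\ell_i(Y_i,S_i\cap G_{\mathcal G})$ is within $\delta n+\theta$ of $\Lambda_i(\sigma_{i,\mathcal G})$. In particular, $\ell_i(Y_i,S_i)$ is that close to $\Lambda_i(\rho)$.
- (iii) If the scheme succeeds, then (4) fails for all $J$ and $\mathcal G$, where $G=G_{\mathcal G}$, $T_i=\emptyset$ for $i\in J$, and $T_i=S_i\cap G$ for $i\notin J$.

It suffices to show that the scheme cannot succeed when (i)–(iii) hold. Suppose that it does. Define
$$t_i=\frac{\Lambda_i(\rho)}{(1-\rho)n},$$
which lies in $[0,1]$ by (2). Choose $J$ as in (5), and let $\mathcal G=\{A:t(A\setminus J)\ge1\}$. These choices depend on the reads, which is allowed because (ii) and (iii) cover all choices.

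In what follows $n$ is large, so $\theta/n$ and $1-p-\rho$ are at most $\delta$. Implied constants depend only on $p$ and $K$. For $i\in J$, condition (a) and (ii) give
$$\ell_i(Y_i,\emptyset)-\ell_i(Y_i,S_i)\le(\beta_i-pt_i+O(\delta))\,n.$$
For $i\notin J$, (ii) and the second part of Lemma 5 give
$$\ell_i(Y_i,T_i)-\ell_i(Y_i,S_i)\le\bigl((\rho-\sigma_{i,\mathcal G})t_i+O(\delta)\bigr)n=\bigl(t_i\Pr[i\in B,\,B\notin\mathcal G]+O(\delta)\bigr)n.$$
By (i), $|G|\le(\Pr[B\in\mathcal G]+O(\delta))n$. Finally, by the choice of $\mathcal G$,
$$\Pr[B\in\mathcal G]+\sum_{i\notin J}t_i\Pr[i\in B,\,B\notin\mathcal G]=\mathbb E\min\{1,t(B\setminus J)\}=\psi_t(J^c).$$
Adding these bounds and using (iii), we obtain
$$R\le\Phi_{\beta,t}(J)+O(\delta)\le R-\gamma+O(\delta).$$
This is a contradiction for small $\delta$. ∎

We next evaluate the least total bandwidth $D_K(R)=\min\{\beta([K]):\beta\in\mathcal R(R)\}$.

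**Corollary 1.** *Let $1-p<R<1-p^K$, and let $\tau\in(0,1)$ solve $\mathbb E\min\{1,\tau|B|\}=R$. Then*
$$D_K(R)=R+pK\tau\ \ge\ \frac R{1-p}\ >\ 1,$$
*and $D_K(R)\to R/(1-p)$ as $K\to\infty$. If $R>1-p^{K-1}$, then*
$$D_K(R)=R+\frac{R-R_{\rm maj}(K)}{(1-p)p^{K-2}}.\tag{6}$$

*Proof.* The function $s\mapsto\mathbb E\min\{1,s|B|\}$ increases strictly from $0$ to $1-p^K$ on $[0,1]$, so $\tau$ is well defined.

Let $t$ satisfy (1). Since $\psi_t([K])$ is concave and symmetric in $t$, the constraint for $J=\emptyset$ gives $t([K])\ge K\tau$. The constraint for $J=[K]$ then gives $\beta([K])\ge R+pK\tau$.

Conversely, take $t_i=\tau$ and $\beta_i=R/K+p\tau$. By symmetry and submodularity, $\psi_t(J)$ is a concave function of $|J|$. Thus $\psi_t(J^c)\ge R|J^c|/K$, and (1) holds.

The first inequality follows from $R\le\tau K(1-p)$. The limit follows from the law of large numbers for $|B|/K$. For $s\ge1/2$ we have $\mathbb E\min\{1,s|B|\}=R_{\rm maj}(K)+sK(1-p)p^{K-1}$. This equals $1-p^{K-1}$ at $s=1-1/K\ge1/2$, which proves (6). ∎

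Thus, when every read is needed, the overhead $D_K(R)-R$ is proportional to the amount by which the rate exceeds the majority threshold of [2].

**Corollary 2.** *In the second part of Theorem 3, a scheme with bandwidth $\beta$ whose feedback has a fixed total length of at most $cn/2$ bits succeeds with probability at most $2^{-cn/2}$.*

*Proof.* Each fixed value of the feedback defines a scheme without feedback. Whenever the original scheme succeeds, one of these at most $2^{cn/2}$ schemes succeeds. ∎

## IV. Efficient Reconstruction, Feedback and Linear Agents

Algorithm 2 is an exhaustive search. For two classes of RS codes we can avoid it.

Suppose first that $q=r^m$ with $m\ge2$, and that the evaluation points lie in $\mathbb F_r$. In a basis of $\mathbb F_q$ over $\mathbb F_r$, a codeword is an $m\times n$ array whose rows belong to the $[n,k]_r$ RS code.

**Lemma 7.** *For such a code, the true pattern can be found with probability $1-o(1)$ from the first two rows of the $K$ reads. If $r$ is prime, this takes time polynomial in $r$.*

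*Proof.* A single row passes through $\mathsf{DMS}_{r,K}(p')$ with $p'=p(q-q/r)/(q-1)\le p$. By Lemma 2 with $W_j=[K]$, the first two rows of $X$ can be recovered. If $r$ is prime, Theorem 1 does this efficiently.

Declare $Y_{ij}$ correct if it agrees with $X_j$ in both rows. The probability that some wrong symbol passes this test is at most $Kn(q/r^2-1)/(q-1)\le Kn/r^2\le K/n$. ∎

**Theorem 4.** *Let $1-p<R<1-p^K$, $\beta\in\mathcal R(R)$ and $\epsilon>0$. An $[n,k]_q$ RS code has a scheme with bandwidth $\beta+\epsilon$ and success probability $1-o(1)$, in which the agents and the decoder run*

1. *in time polynomial in $r$ and $m$, if $q=r^m$ with $r$ prime, the evaluation points lie in $\mathbb F_r$, and $m\ge m_0(p,K,R,\beta,\epsilon)$;*
2. *in time polynomial in $q$, if $q$ is prime and $R>1-p^{K-1}$.*

*Proof.* The second part is proved in the Appendix. For the first, Lemma 1 gives $t$ and $\gamma>0$ with $\Phi_{\beta+\epsilon/2,t}(J)\ge R+2\gamma$ for all $J$.

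Each agent sends its first two rows, which costs bandwidth $2/m\le\epsilon/2$. It also runs Algorithm 1 with shared, uniformly random $\mathbb F_r$-linear maps. The map $h_{ij}$ has output dimension $\lceil t_im\rceil$, and $g_i$ has output dimension $\lfloor(\beta_i+\epsilon/2)mn\rfloor$. Rounding changes $\Phi$ by $O(1/m)$, so Lemma 3 applies for large $m$.

The decoder finds the true pattern by Lemma 7. Fitting along this pattern is a system of $\mathbb F_r$-linear equations in $x'$ and the $z_i$, which it solves by Gaussian elimination. By Lemma 3, with probability $1-o(1)$ every solution has $x'=X$. ∎

In this scheme the decoder learns where the errors are, but the agents do not. Telling them removes the overhead.

**Theorem 5.** *Let $R<1-p^K$, $\beta\in\mathcal R_{\rm cut}(R)$ and $0<\epsilon\le1$. Consider an RS code over $\mathbb F_{r^m}$ with evaluation points in $\mathbb F_r$, where $m\ge4/\epsilon$. There is a scheme with bandwidth $\beta+\epsilon$ and success probability $1-o(1)$ that uses one round of $n$ feedback bits per agent. If $r$ is prime, it runs in time polynomial in $r$ and $m$.*

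*Proof.* The agents send their first two rows. The decoder applies Lemma 7 and returns $I_i$ to agent $i$. That agent now knows $X_{I_i}$, and sends $b_i=\lfloor(\beta_i+\epsilon/2)n\rfloor$ uniformly random $\mathbb F_q$-linear combinations of these symbols. The decoder solves the resulting linear system.

The solution is unique unless some nonzero codeword $x$ is annihilated by all the combinations. Given $x$, let $J=\{i:x_{I_i}\ne0\}$. Then $x$ vanishes on $F=\bigcup_{i\notin J}I_i$, so there are at most $q^{k-|F|}$ such words for each $J$. Each is annihilated with probability $q^{-b(J)}$.

With probability $1-o(1)$ we have $|F|=(1-p^{K-|J|}+o(1))n$ for every $J$. Then $k-|F|-b(J)\le-\Omega(n)$. For $J\ne\emptyset$ this follows from the cut-set inequality, and for $J=\emptyset$ from $R<1-p^K$. A union bound completes the proof. ∎

Consider the subcode whose first two rows are zero, which has rate about $(1-2/m)R$. There the agents find the sets $I_i$ themselves, and the same scheme works without feedback. Hence the gap between $\mathcal R$ and $\mathcal R_{\rm cut}$ is caused by the MDS property, and no converse valid for all codes could establish it.

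Finally, we consider agents whose maps $f_i$ are $\mathbb F_q$-linear, such as agents that send syndromes or subsets of symbols. The proof is in the Appendix.

**Theorem 6.** *Let $2\le\kappa\le K$ and $1-p^{\kappa-1}<R<1-p^\kappa$. If schemes with $K$ linear agents and bandwidth $\beta$ succeed with probability $1-o(1)$, then $\beta([K])\ge D_\kappa(R)$. On the other hand, $D_K(R)<D_\kappa(R)$ whenever $K>\kappa$.*

## V. Conclusion

We determined the bandwidth needed to reconstruct an MDS codeword from $K$ separately held reads over a large alphabet, at every fixed rate below capacity other than $R=1-p$. Without feedback, the answer does not depend on the field or on the evaluation points. Two questions remain open. The first is whether the region can be attained in polynomial time for every RS code when there are surplus reads. The second is whether feedback achieves the cut-set bound for all RS codes, for example those of full length over a prime field.

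## Appendix

**Proof of Theorem 2.** Let $J$ violate the cut-set inequality. Condition on the sets $S_i$ and on the resampled symbols of the agents outside $J$, all of which are independent of $X$. The reads of these agents are then determined by $X_F$, where $F=\bigcup_{i\notin J}S_i$.

Even with feedback, the output is a function of $X_F$ and of the messages sent by $J$. It therefore lies in a fixed set of size at most $q^{|F|+\beta(J)n}$, and equals $X$ with probability at most $q^{|F|+\beta(J)n-k}$. With probability $1-o(1)$ we have $|F|\le(1-p^{K-|J|}+o(1))n$, and this bound is then $o(1)$. ∎

**Proof of Lemma 1.** Let $t$ satisfy (1). Put $\lambda=\min\{\epsilon,1\}/2$ and $t'_i=(1-\lambda)t_i+\lambda$. For $J\ne\emptyset$, monotonicity of $\psi$ gives $\Phi_{\beta+\epsilon,t'}(J)\ge R+\epsilon/2$. For $J=\emptyset$, concavity gives $\psi_{t'}([K])\ge(1-\lambda)R+\lambda(1-p^K)>R$. ∎

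**Proof of Lemma 2.** By Hoeffding's inequality, $X$ has the required number of agreements with probability $1-o(1)$.

Fix $X$. At most $q^{k-|F|}$ other codewords agree with $X$ exactly on a given set $F$. Such a word needs at least $k+\gamma n-|F|$ agreements outside $F$. These occur independently, each with probability at most $K/(q-1)\le2K/q$. The probability that some other codeword qualifies is thus at most
$$\sum_{|F|<k}q^{k-|F|}\,2^n\,(2K/q)^{k+\gamma n-|F|}\le(8K)^nq^{-\gamma n}=o(1).\qquad∎$$

**Proof of Theorem 4, part 2.** By Lemma 1, $\beta'=\beta+\epsilon/2$ lies in $\mathcal R(R')$ for some $R'\in(R,1-p^K)$.

*Step 1: choosing $t$.* Among the vectors $t\in[0,1]^K$ with $\Phi_{\beta',t}(J)\ge R'$ for all $J$, choose one that minimizes $t([K])$. We claim that $\psi_t([K])=R'$.

Call $J$ *tight* if $\Phi_{\beta',t}(J)=R'$. By submodularity, the intersection of two tight sets is tight. Let $J_0$ be the intersection of all tight sets, or $[K]$ if there are none. If $t_i>0$ for some $i\in J_0$, then $t_i$ could be lowered slightly. Indeed, the constraints with $i\in J$ would improve, and the others are not tight. So $t$ vanishes on $J_0$.

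Since $t\ne0$, we have $J_0\ne[K]$, and so $J_0$ is tight. Therefore $R'=\beta'(J_0)+\psi_t([K])\ge\psi_t([K])\ge R'$, as claimed.

*Step 2: keeping whole symbols.* Put $s_i=1-t_i$. The outcomes $B=\{i\}$ show that
$$(1-p)p^{K-1}s([K])\le1-p^K-\psi_t([K])<(1-p)p^{K-1},$$
where the last step uses $R'>1-p^{K-1}$. Hence $s([K])<1$, and $t_i+t_{i'}>1$ for $i\neq i'$.

Let $W$ equal $[K]\setminus\{i\}$ with probability $s_i$, and $[K]$ with the remaining probability, independently of $B$. Then, for every $J$,
$$\psi_t(J)=1-p^{|J|}-(1-p)p^{|J|-1}s(J)=\Pr[B\cap W\cap J\ne\emptyset].\tag{7}$$

*Step 3: ordering the agents.* The function $\varphi(J)=p\,t(J)+\psi_t(J)$ is submodular, and $\varphi(\emptyset)=0$. By Step 1, the constraints read $\beta'(J)\ge\varphi([K])-\varphi(J^c)$. By Edmonds' theorem [19], every vector satisfying such a system dominates a convex combination $\sum_\pi\lambda_\pi v^\pi$ of the greedy vectors
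$$v_i^\pi=\varphi(P^\pi_i\cup\{i\})-\varphi(P^\pi_i).$$
Here $\pi$ ranges over the orderings of $[K]$, and $P_i^\pi$ is the set of predecessors of $i$. By (7),
$$v_i^\pi=\mathbb E\Bigl[\mathbf 1\{i\in W\}\bigl(p+(1-p)p^{|W\cap P_i^\pi|}\bigr)\Bigr].\tag{8}$$

*Step 4: the messages.* Split $[n]$ into blocks, one for each pair $(\pi,W_0)$ of positive weight $\lambda_\pi\Pr[W=W_0]$. The length of a block is $n$ times its weight, up to $O(1)$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, and set $L=\lceil\log_2n\rceil$ and $\delta=\epsilon/8$.

Consider a block $(\pi,W_0)$ of length $n'$ and an agent $i\in W_0$. Put $\eta=p+(1-p)p^{|W_0\cap P_i^\pi|}$. The agent sends the residues modulo $L$ of its symbols in the block. It also sends the syndrome of these symbols in an RS code of length $n'$ and redundancy $\lceil(\eta+3\delta)n'\rceil$. If this redundancy is at least $n'$, it sends the symbols themselves.

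The residues cost $o(n)$ symbols. By (8), the bandwidth of agent $i$ is at most $\beta_i'+3\delta+o(1)\le\beta_i+\epsilon$.

*Step 5: decoding.* In each block, the decoder recovers the symbols of the agents in $W_0$ in the order $\pi$. For agent $i$, at each position it copies a recovered symbol of a predecessor that has the announced residue. If there is none, it marks an erasure.

Suppose the predecessors have been recovered correctly. No erasure occurs where agent $i$ and some predecessor in $W_0$ are both correct, and the complementary event has probability $\eta$. A wrong copy requires two reads to have distinct symbols with equal residues at that position. One of the two symbols is then a substitution, so this event has probability $O(K^2/L)=o(1)$.

Given $X$, these events are independent over the positions. With probability $1-o(1)$ there are at most $(\eta+\delta)n'$ erasures and $\delta n'$ errors. Standard errors-and-erasures decoding with the syndrome then recovers the symbols of agent $i$.

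The decoder now holds $\{Y_{ij}:i\in W_j\}$ for every $j$, where $W_j$ is the set attached to the block of $j$. By (7) and Step 1, $\sum_j(1-p^{|W_j|})=R'n+O(1)$. Lemma 2 and Theorem 1, with $\gamma=(R'-R)/3$, recover $X$ in time polynomial in $q$. ∎

**Proof of Theorem 6.** Agent $i$ reveals $\langle v,Y_i\rangle$ for all $v$ in a subspace $V_i\subseteq\mathbb F_q^n$ of dimension at most $\beta_in$. Let $V_i(S)$ consist of the vectors of $V_i$ supported in $S$, and let $V=\sum_iV_i(S_i)$.

Given the sets $S_i$ and $X=x$, the messages are independent. Message $i$ is uniform among the linear functionals on $V_i$ that agree with $\langle\cdot,x\rangle$ on $V_i(S_i)$. The joint law thus depends only on the restriction of $\langle\cdot,x\rangle$ to $V$, and the conditional success probability is at most $q^{\dim V-k}$. It follows that $\dim V\ge k$ with probability $1-o(1)$, so $\mathbb E\dim V\ge(R-o(1))n$.

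Let $T_i$ be the set of $j$ for which some $v\in V_i(S_i\cup\{j\})$ has $v_j\ne0$. The vectors that witness the elements of $T_i\setminus S_i$ are linearly independent modulo $V_i(S_i)$. Also, $V_i(S_i)$ is supported in $T_i\cap S_i$. Hence
$$\dim V\le\sum_i\bigl(\beta_in-|T_i\setminus S_i|\bigr),\qquad\dim V\le\Bigl|\bigcup_i(T_i\cap S_i)\Bigr|.$$
The set $\{i:j\in T_i\}$ is independent of the column $A_j$ of $(S_i)$. Let $d_j$ be its size, and put $\bar d=\frac1n\sum_j\mathbb E\,d_j$. Taking expectations gives
$$R\le\beta([K])-p\bar d+o(1),\qquad R\le\frac1n\sum_j\mathbb E\bigl[1-p^{d_j}\bigr]+o(1).$$
The sequence $1-p^d$ is concave, so at all integers it lies on or below the line through its values at $\kappa-1$ and $\kappa$. This line is $R_{\rm maj}(\kappa)+(1-p)p^{\kappa-1}d$. Therefore $\bar d\ge d^*-o(1)$, where
$$d^*=\frac{R-R_{\rm maj}(\kappa)}{(1-p)p^{\kappa-1}}\in(\kappa-1,\kappa).$$
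By (6), $\beta([K])\ge R+pd^*=D_\kappa(R)$.

Now let $K>\kappa$. Choose a size in $\{\kappa-1,\kappa\}$ with mean $d^*$, and let $W$ be a uniform subset of $[K]$ of that size, independent of $B$. By Jensen's inequality conditioned on $B$,
$$R=\mathbb E\min\{1,|B\cap W|\}\le\mathbb E\min\{1,|B|d^*/K\}.$$
When $|B|=2$, the variable $|B\cap W|$ takes both values $0$ and $2$ with positive probability, so the inequality is strict. Hence $\tau<d^*/K$ in Corollary 1, and $D_K(R)<R+pd^*=D_\kappa(R)$. ∎
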